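\documentclass[times,onecolumn,final]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Anova}{\texttt{Anova}}
\newcommand{\Disco}{\texttt{Disco}}
\newcommand{\Dcov}{\texttt{Dcov}}
\newcommand{\Hsic}{\texttt{Hsic}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Qh}{\hat{Q}}
\newcommand{\Qt}{\tilde{Q}}

\begin{document}

\begin{frontmatter}
\title{Uniformly Consistent K-Sample Tests via Anchored Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Dependence measures yield K-sample tests that detect any fixed alternative as the groups grow. In this paper, we determine what can be detected uniformly when there are many groups, each of a possibly small size $m$. Differences are measured by the average distance from a group to the pooled distribution, over a class of sets of Vapnik--Chervonenkis dimension $d\geq 2$. We prove that $d+1$ observations per group always suffice for uniform consistency, however small the difference, and that $d$ observations do not suffice in general. For every $m\geq d+1$, the minimax detectable difference for the hardest such class is $m^{-1/2}K^{-1/(2d)}$, up to logarithmic factors. No assumption is made on the distributions. The rate is attained by kernel statistics in which part of each group selects the kernel for the rest. For halfspaces in $\R^d$, two observations per group suffice, and the rate changes to $(Km^2)^{-1/(d+2)}$ once $K\geq m^d$.
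\end{abstract}
\end{frontmatter}

\section{Introduction}

Consider $K\geq 3$ independent samples $\{u_i^{(k)}\in\R^p,\ i=1,\ldots,m\}$, where the $k$th sample is i.i.d.~from an unknown distribution $P_k$. The K-sample problem is to test
\begin{align*}
H_0 &: P_1=P_2=\cdots=P_K,\\
H_A &: P_1,\ldots,P_K \text{ are not all equal}.
\end{align*}
Analysis of variance (\Anova) compares the means, while the K-sample Kolmogorov--Smirnov test \citep{kiefer} and distance components (\Disco) \citep{disco} compare whole distributions. Panda et al.~\citep{panda} showed that $H_0$ is equivalent to independence between a pooled observation and its group label. Hence distance covariance (\Dcov) \citep{dcov}, the Hilbert--Schmidt independence criterion (\Hsic) \citep{hsic}, and any other measure that characterizes independence can be used for this problem.

That guarantee concerns one alternative at a time, with $K$ fixed and the groups growing. It does not say how small a difference can be detected. Nor does it cover data made of many small groups, such as a few measurements on each of many subjects.

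For fixed $K$, the Vapnik--Chervonenkis (VC) theorem \citep{vc} gives a general answer: over any class of sets with finite VC dimension, differences of order $m^{-1/2}$ are detectable, whatever the distributions. This argument estimates each $P_k$, so it gains nothing from a large $K$. Tests for large $K$ have been built from density estimates \citep{zhan}, characteristic functions \citep{jimenez}, and kernel distances \citep{kim}. Optimal rates are known for the largest kernel distance between two groups \citep{kim}, and for total variation on a finite alphabet \citep{levi,dk}. To our knowledge, no counterpart of the VC theorem is available for many groups.

This paper provides one. For every class of VC dimension $d\geq2$ and every $m\geq d+1$, we construct a finite-sample valid test that detects an average difference of $m^{-1/2}K^{-1/(2d)}$, up to logarithmic factors. The required group size thus does not depend on the size of the difference. Both the threshold and the rate are sharp: for one class of dimension $d$, no test improves the rate beyond logarithmic factors, and if $m\leq d$, no test is uniformly powerful for any $K$. We also determine the rate for halfspaces, which has an elbow at $K=m^d$. All proofs are in the appendix.

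\section{Method and Theory}

We begin with the dependence measures involved, and then state what no test can achieve. After that we describe the sample method and show that it reaches these limits. Throughout, $n=Km$ is the total sample size and $\alpha\in(0,1/2)$ is fixed.

\subsection{Review of Dependence Measures}

Following \citep{panda}, let $V$ be a uniformly random group label and let $U$ have distribution $P_V$. The marginal distribution of $U$ is $\bar P=K^{-1}\sum_k P_k$. For a kernel with feature map $\psi$, the population \Hsic~between $U$ and the one-hot encoding of $V$ is proportional to
\begin{equation}\label{eq:hsic}
\sum_{k=1}^K\|P_k\psi-\bar P\psi\|^2,\qquad\text{where } P\psi=\int\psi\,dP.
\end{equation}
\Dcov~has the same form.

For a class $\F$ of Borel sets, write $\|P-Q\|_\F=\sup_{A\in\F}|P(A)-Q(A)|$, and define
\[
\tau_\F(U,V)=\frac1K\sum_{k=1}^K\|P_k-\bar P\|_\F\in\Big[0,\,1-\frac1K\Big].
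\]
Each group may depart from the pooled distribution on its own set. If $\F$ determines distributions, as halfspaces do, then $\tau_\F=0$ exactly when $U$ and $V$ are independent.

For measurability we take $\F$ to be countable. For halfspaces, rational coefficients give the same distance. We say that $\F$ has \emph{growth exponent} $d$ if, for some $C_0$, it cuts out at most $C_0s^d$ subsets (traces) of any $s\geq1$ points. By Sauer's lemma, a class of VC dimension $d$ has growth exponent $d$ with $C_0=2^d$. Halfspaces in $\R^d$ also have growth exponent $d$.

\subsection{Population Limits}

Let $\epsilon^*_\F(K,m)$ be the infimum of all $\epsilon>0$ for which some test rejects with probability at most $\alpha$ under every null distribution, and with probability at least $1-\alpha$ whenever $\tau_\F\geq\epsilon$. Uniformly consistent testing with groups of size $m$ means that $\epsilon^*_\F(K,m)\to0$ as $K\to\infty$.

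\begin{restatable}{theorem}{thmLower}\label{thm:lower}
For every $d\geq2$ there is a class $\F$ of subsets of $\R$, with VC dimension $d$, such that:
\begin{enumerate}
\item if $m\leq d$, then $\epsilon^*_\F(K,m)=1-1/K$ for every $K$;
\item for all $K$ and $m$, $\epsilon^*_\F(K,m)\geq c\,m^{-1/2}K^{-1/(2d)}$, where $c>0$ depends only on $d$ and $\alpha$.
\end{enumerate}
\end{restatable}

The class consists of hyperplanes over finite fields. If each group lies on its own random hyperplane, then $\tau_\F$ is nearly maximal, yet any $d$ observations from a group look independent and uniform. In particular, a bounded statistic of pairs has almost the same mean as under the null. This suggests using $d+1$ observations at a time.

\subsection{Sample Method}

We keep the sum of squares in \eqref{eq:hsic}, but let the feature map vary from group to group. The procedure is outlined here, and its parameters are specified in the appendix.

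\begin{itemize}
\item \textbf{Input}: The $K$ samples, a class $\F$ with growth exponent $d\leq m-1$, and the level $\alpha$.
\item \textbf{Sample Transformation}: Set aside a third of the groups as a reference. Use half of the reference observations to decompose $\F$ into finite families $\B_0,\B_1,\ldots$, where the sets in $\B_i$ have probability at most about $2^{-i}$. Let $\Qh$ be the empirical distribution of the other half.
\item \textbf{Anchors}: At each scale $i$, assign a family $\mathcal C_k$ to each remaining group. At coarse scales, take $\mathcal C_k=\B_i$. At fine scales, cut the group into $d+1$ blocks and treat each block as one observation. The first $d-1$ blocks are anchors, and $\mathcal C_k$ keeps only the sets that meet every anchor. Points covered by too many sets are removed and tested separately.
\item \textbf{Dependence Measure}: Let $\phi_k$ be the vector of indicators of the sets in $\mathcal C_k$. For a parameter $\eta>0$, put $\hat\Sigma_k=\Qh(\phi_k\phi_k^T)$ and $\psi_k=(\hat\Sigma_k+\eta \mathbf I)^{-1/2}\phi_k$. From unused observations $y_{k1},\ldots,y_{kr},z_{k1},\ldots,z_{kr}$ of each group, compute
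\begin{equation}\label{eq:stats}
\begin{aligned}
T_1&=\frac1r\sum_k\sum_{a,b=1}^r\big\langle\psi_k(y_{ka})-\Qh\psi_k,\ \psi_k(z_{kb})-\Qh\psi_k\big\rangle,\\
T_2&=\frac1{r^2}\sum_k\sum_{a,b=1}^r\big\langle\psi_k(y_{ka}),\psi_k(z_{kb})\big\rangle^2.
\end{aligned}
\end{equation}
\item \textbf{Output}: Reject if $T_1$ or $T_2$ is large at some scale, or if an auxiliary count is large. The counts check the reference sample, single outlying groups, and sets too rare to appear in the reference. Each third of the groups serves once as the reference.
\end{itemize}

Given the anchors and the reference, the mean of $T_1$ is a sum of squares, so different groups cannot cancel. The statistic $T_2$ detects the alternatives under which $T_1$ is too variable. This is why no condition on the distributions is needed.

\subsection{Sample Properties}

The main result is that this test matches both parts of Theorem~\ref{thm:lower}.

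\begin{restatable}{theorem}{thmUpper}\label{thm:upper}
Let $\F$ have integer growth exponent $d\geq2$. For all $K\geq3$ and $m\geq d+1$,
\[
\epsilon^*_\F(K,m)\leq C(\log n)^{C}\,m^{-1/2}K^{-1/(2d)},
\]
where $C$ depends only on $d$, $C_0$ and $\alpha$.
\end{restatable}

Up to logarithmic factors, detecting a difference $\epsilon\leq m^{-1/2}$ therefore takes $(m\epsilon^2)^{-d}$ groups in the worst case. Finite VC dimension is also necessary.

\begin{corollary}\label{cor:vc}
Uniformly consistent testing with groups of some fixed size is possible if and only if $\F$ has finite VC dimension. For $d\geq2$, the smallest group size that works for every class of VC dimension $d$ is $d+1$.
\end{corollary}

A particular class can be easier than the worst case. For halfspaces, $\|\cdot\|_\F$ is the largest Kolmogorov--Smirnov distance between one-dimensional projections, and the rate is as follows.

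\begin{restatable}{theorem}{thmHalf}\label{thm:half}
Let $\F$ be the closed halfspaces of $\R^d$ with $d\geq2$, and put
\[
\epsilon_1=\begin{cases} m^{-1/2}K^{-1/(2d)} & \text{if } K<m^d,\\ (Km^2)^{-1/(d+2)} & \text{if } K\geq m^d.\end{cases}
\]
For all $K\geq3$ and $m\geq2$, we have $c\,\epsilon_1\leq\epsilon^*_\F(K,m)\leq C(\log n)^C\epsilon_1$, where $c,C>0$ depend only on $d$ and $\alpha$. If $d\geq3$ and $K\geq m^d$, the logarithmic factor can be dropped.
\end{restatable}

Several ingredients come from earlier work. Whitening a kernel by a regularized covariance is used in \citep{harchaoui,hagrass}, and inner products across a sample split in \citep{shekhar}. Our treatment of overcovered points borrows from hypergraph containers \citep{bms,st} and from iterative reweighting \citep{cw}. The lower bounds use the second moment method \citep{ingster}, ridge functions as in \citep{candes}, and finite geometries, which are known to give VC classes without good partitions \citep{ahw}. The new step is to let anchors choose the kernel. This gives a statistic of order $d+1$ whose mean is nonnegative under every alternative.

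\section{Examples}

We compare three settings, with the group size fixed and $K\to\infty$.

\begin{enumerate}
\item \textbf{Intervals}: Intervals of $\R$ have VC dimension $2$, so three observations per group give the rate $K^{-1/4}$ up to logarithms. This is also the rate of \Anova~for Gaussian means.
\item \textbf{Real Halfspaces}: In $\R^3$, two observations per group suffice, and the rate is exactly $K^{-1/5}$.
\item \textbf{Finite Planes}: For planes in three-dimensional spaces over finite fields, three observations per group give no uniform power. Four give the rate $K^{-1/6}$ up to logarithms.
\end{enumerate}

The last two classes have the same growth exponent, so this exponent determines the worst case but not the rate of each class. We have not determined the logarithmic factors in Theorem~\ref{thm:upper}. The critical values come from moment bounds and are conservative, so the test is meant to establish the rate and has not been tuned for practice.

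\begin{thebibliography}{99}
\bibitem{ahw} N. Alon, D. Haussler, E. Welzl. Partitioning and geometric embedding of range spaces of finite Vapnik--Chervonenkis dimension. \emph{Symposium on Computational Geometry}, 1987.
\bibitem{assouad} P. Assouad. Densit\'e et dimension. \emph{Ann. Inst. Fourier} 33, 1983.
\bibitem{bms} J. Balogh, R. Morris, W. Samotij. Independent sets in hypergraphs. \emph{J. Amer. Math. Soc.} 28, 2015.
\bibitem{bbl} S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9, 2005.
\bibitem{candes} E. Cand\`es. Harmonic analysis of neural networks. \emph{Appl. Comput. Harmon. Anal.} 6, 1999.
\bibitem{cf} B. Chazelle, J. Friedman. A deterministic view of random sampling and its use in geometry. \emph{Combinatorica} 10, 1990.
\bibitem{cw} B. Chazelle, E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. \emph{Discrete Comput. Geom.} 4, 1989.
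\bibitem{dk} I. Diakonikolas, D. Kane. A new approach for testing properties of discrete distributions. \emph{FOCS}, 2016.
\bibitem{hsic} A. Gretton, O. Bousquet, A. Smola, B. Sch\"olkopf. Measuring statistical dependence with Hilbert--Schmidt norms. \emph{ALT}, 2005.
\bibitem{hagrass} O. Hagrass, B. Sriperumbudur, B. Li. Spectral regularized kernel two-sample tests. \emph{Ann. Statist.} 52, 2024.
\bibitem{harchaoui} Z. Harchaoui, F. Bach, E. Moulines. Testing for homogeneity with kernel Fisher discriminant analysis. \emph{NeurIPS}, 2007.
\bibitem{haussler} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory A} 69, 1995.
\bibitem{ingster} Y. Ingster, I. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{jimenez} M. D. Jim\'enez-Gamero, M. Cousido-Rocha, M. V. Alba-Fern\'andez, F. Jim\'enez-Jim\'enez. Testing the equality of a large number of populations. \emph{TEST} 31, 2022.
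\bibitem{kiefer} J. Kiefer. K-sample analogues of the Kolmogorov--Smirnov and Cram\'er--v. Mises tests. \emph{Ann. Math. Statist.} 30, 1959.
\bibitem{kim} I. Kim. Comparing a large number of multivariate distributions. \emph{Bernoulli} 27, 2021.
\bibitem{levi} R. Levi, D. Ron, R. Rubinfeld. Testing properties of collections of distributions. \emph{Theory Comput.} 9, 2013.
\bibitem{matcut} J. Matou\v{s}ek. Cutting hyperplane arrangements. \emph{Discrete Comput. Geom.} 6, 1991.
\bibitem{matbook} J. Matou\v{s}ek. \emph{Geometric Discrepancy}. Springer, 1999.
\bibitem{panda} S. Panda, C. Shen, R. Perry, J. Zorn, A. Lutz, C. Priebe, J. Vogelstein. Universally consistent K-sample tests via dependence measures. arXiv:1910.08883.
\bibitem{disco} M. Rizzo, G. Sz\'ekely. DISCO analysis: a nonparametric extension of analysis of variance. \emph{Ann. Appl. Stat.} 4, 2010.
\bibitem{st} D. Saxton, A. Thomason. Hypergraph containers. \emph{Invent. Math.} 201, 2015.
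\bibitem{shekhar} S. Shekhar, I. Kim, A. Ramdas. A permutation-free kernel two-sample test. \emph{NeurIPS}, 2022.
\bibitem{dcov} G. Sz\'ekely, M. Rizzo, N. Bakirov. Measuring and testing dependence by correlation of distances. \emph{Ann. Statist.} 35, 2007.
\bibitem{vc} V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.} 16, 1971.
\bibitem{zhan} D. Zhan, J. Hart. Testing equality of a large number of densities. \emph{Biometrika} 101, 2014.
\end{thebibliography}

\clearpage
\appendix
\begin{center}{\large\bf APPENDIX}\end{center}

\section{Theorem Proofs}

Write $L=\log n$. The positive constants $c$ and $C$ depend only on $d$, $C_0$ and $\alpha$, and may change from line to line. The upper bounds are trivial for bounded $n$, so in their proofs $n$ exceeds a large constant. The \emph{degree} of a family of sets is the largest number of its members containing one point. We use four published facts.

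\begin{itemize}
\item[(F1)] \emph{Relative deviations} \citep[Theorem 5.1]{bbl}. Suppose $\mathcal G$ has at most $n^{C}$ traces on any $2n$ points, and $Q_s$ is the empirical distribution of $s\leq n$ independent draws from $Q$. With probability at least $1-n^{-3}$, $\sup_{G\in\mathcal G}|\sqrt{Q_s(G)}-\sqrt{Q(G)}|\leq C\sqrt{L/s}$.
\item[(F2)] \emph{Packing} \citep{haussler}, \citep[Lemma 5.14]{matbook}. Suppose $\F$ has growth exponent $d$ and $\mu$ is uniform on a finite multiset. A subclass with pairwise distances $\mu(A\triangle A')>\epsilon$, where $\epsilon\leq1$, has at most $C\epsilon^{-d}$ members.
\item[(F3)] \emph{Duality} \citep{assouad}. Any $M$ sets from a class of VC dimension $d_0$ generate at most $(M+1)^{2^{d_0+1}}$ atoms.
\item[(F4)] \emph{Cuttings} \citep{cf,matcut}. Given a multiset of $s$ hyperplanes and $\epsilon\in(0,1]$, $\R^d$ can be covered by $C\epsilon^{-d}$ possibly unbounded simplices, the interior of each meeting at most $\epsilon s$ of the hyperplanes.
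\end{itemize}

We also use that a sum of independent indicators with mean at least $\mu$ is at least $\mu/2$ with probability at least $1-4/\mu$, by Chebyshev's inequality.

\subsection{Lower Bounds}

\begin{lemma}\label{lem:lower}
Let $Q$ be a distribution and $f$ a random function with $\E f(x)=0$ for all $x$. Suppose that almost surely $P=(1+f)Q$ is a distribution, $m\,Q(f^2)\leq1$, and $\|P-Q\|_\F\geq\epsilon$. Let $\rho=Q(ff')$, where $f'$ is an independent copy of $f$. There is $c_\alpha>0$ such that $Km^2\E\rho^2\leq c_\alpha$ implies $\epsilon^*_\F(K,m)\geq\epsilon/3$.
\end{lemma}
\begin{proof}
Give $\lfloor K/2\rfloor$ groups independent copies of $P$, and give the others $Q$. Pair each group of the first kind with a distinct group of the second. Since $\|P-\bar P\|_\F+\|Q-\bar P\|_\F\geq\epsilon$, we always have $\tau_\F\geq\epsilon/3$.

As $\E\rho=0$ and $|m\rho|\leq1$, we have $\E(1+\rho)^m\leq\E e^{m\rho}\leq1+m^2\E\rho^2$. The likelihood ratio of the mixture alternative to $Q^n$ therefore has second moment $\{\E(1+\rho)^m\}^{\lfloor K/2\rfloor}\leq e^{c_\alpha}$. The total variation distance is at most $\frac12(e^{c_\alpha}-1)^{1/2}$, which is below $1-2\alpha$ for small $c_\alpha$.
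\end{proof}

\thmLower*
\begin{proof}
Embed the spaces $\mathbb F_q^d$, for all primes $q$, disjointly in $\R$. Let $\F$ consist of their affine hyperplanes. A shattered set is affinely independent and lies in a hyperplane, so it has at most $d$ points. Any $d$ affinely independent points are shattered. Hence the VC dimension is $d$. Let $Q$ be uniform on $\mathbb F_q^d$.

For the first part, let $P_k$ be uniform on $H_k$, where $H_1,\ldots,H_K$ are independent uniform hyperplanes. They are distinct with probability tending to one as $q\to\infty$. In that case $P_l(H_k)\leq1/q$ for $l\neq k$, so $\tau_\F\geq(1-1/K)(1-1/q)$.

Averaged over $H_k$, the law of the $k$th sample is invariant under the affine group, as is $Q^m$. This group is transitive on affinely independent $m$-tuples. Under either law, the tuple is dependent with probability at most $\sum_{j=1}^{m-1}q^{j-1}/q^{d-1}\leq2/q$. The laws of the full data are thus within $2K/q$ in total variation. Let $q\to\infty$.

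For the second part, take a uniform hyperplane $H$ and put $f=(q1_H-1)/\sqrt{m(q-1)}$. Then $f\geq-1$, $Qf=0$, $\E f(x)=0$, $m\,Q(f^2)=1$, and $Q(f1_H)\geq(2qm)^{-1/2}$. The value of $m\rho$ is $1$ for equal hyperplanes, $-1/(q-1)$ for distinct parallel ones, and $0$ otherwise. There are $(q^d-1)/(q-1)$ directions, so
\[
m^2\E\rho^2=\frac{q-1}{q^d-1}\Big(\frac1q+\frac{1}{q(q-1)}\Big)=\frac1{q^d-1}.
\]
By Bertrand's postulate there is a prime $q\leq CK^{1/d}$ with $K/(q^d-1)\leq c_\alpha$. Apply Lemma~\ref{lem:lower}.
\end{proof}

\subsection{Kernel Tests With and Without Anchors}

The next two lemmas hold on any observation space. There are at most $K$ tested groups, and $\Qh$ is the empirical distribution of a reference sample independent of them. Under the null, all observations are i.i.d.~from an unknown $Q$. Fix $\gamma\in(0,1)$.

\begin{lemma}\label{lem:kernel}
Let each tested group supply $2r$ observations, and let the reference have size $s\geq Kr/15$. Let $\mathcal C_k$ be finite families of degree at most $t$, possibly random but independent of these observations and of the reference. Suppose that $\E\sum_{B\in\mathcal C_k}Q(B)\leq D\eta$ under the null, and put
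\[
v=\sqrt{KD}+D+\frac{t}{r\eta}.
\]
There is a test of level $\gamma$ with the following property. Given the families and the reference, it rejects with probability at least $1-\gamma$ whenever $\Qh(B)\leq\eta$ for all $B\in\bigcup_k\mathcal C_k$ and
\begin{equation}\label{eq:signal}
\frac r\eta\sum_k\max_{B\in\mathcal C_k}\big(P_k(B)-\Qh(B)\big)^2\geq C\gamma^{-2}v.
\end{equation}
\end{lemma}
\begin{proof}
Take $T_1,T_2$ from \eqref{eq:stats}, and reject if $T_1\geq h$ or $T_2\geq h^2$. Here $h=C_1v/\gamma$ for a large constant $C_1\geq3$. Define
\[
\mu_k=(P_k-\Qh)\psi_k,\quad M_k=P_k(\psi_k\psi_k^T),\quad S=r\sum_k\|\mu_k\|^2,\quad W^2=\sum_k\|M_k\|_F^2,
\]
where $\|\cdot\|_F$ is the Frobenius norm.

Condition on the families and the reference. The covariance $\Gamma_k$ of $\psi_k$ under $P_k$ satisfies $0\preceq\Gamma_k\preceq M_k$. Hence $T_1$ has mean $S$, and
\[
\mathrm{Var}\,T_1=\sum_k\big(\|\Gamma_k\|_F^2+2r\mu_k^T\Gamma_k\mu_k\big)\leq W^2+2SW.
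\]
Next, $T_2$ has mean $W^2$. Since $\|\psi_k\|^2\leq t/\eta\leq rv$, the function $\psi_k^TM_k\psi_k$ lies in $[0,rvW]$, and its mean is $\|M_k\|_F^2$. Only pairs of terms sharing an observation are correlated, so
\[
\mathrm{Var}\,T_2\leq\sum_k\Big\{\frac2rP_k\big[(\psi_k^TM_k\psi_k)^2\big]+\frac1{r^2}\E\langle\psi_k(y_{k1}),\psi_k(z_{k1})\rangle^4\Big\}\leq W^2(2vW+v^2).
\]

\emph{Level.} Put $\Sigma_k=Q(\phi_k\phi_k^T)$ and write it as $\hat\Sigma_k+(\Sigma_k-\hat\Sigma_k)$. Using $\{x/(x+\eta)\}^2\leq x/\eta$ on the eigenvalues of $\hat\Sigma_k$ gives
\[
\|M_k\|_F^2\leq\frac2\eta\,\mathrm{tr}\,\hat\Sigma_k+\frac2{\eta^2}\|\hat\Sigma_k-\Sigma_k\|_F^2.
\]
Now take unconditional expectations. We have $\E\,\mathrm{tr}\,\hat\Sigma_k=\E\,Q\|\phi_k\|^2\leq D\eta$ and $\E\|\hat\Sigma_k-\Sigma_k\|_F^2\leq\E\,Q\|\phi_k\|^4/s\leq tD\eta/s$. Therefore
\[
\E W^2\leq2KD+\frac{30Dt}{r\eta}\leq Cv^2,\qquad
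\E S\leq\frac r\eta\sum_k\E\|(Q-\Qh)\phi_k\|^2\leq\frac{rKD}{s}\leq15v.
\]
It follows that $\E|T_1|\leq\E(2S+W)\leq Cv$ and $\E T_2\leq Cv^2$. Markov's inequality gives level $\gamma$ when $C_1$ is large.

\emph{Power.} The diagonal entries of $\hat\Sigma_k+\eta\mathbf I$ are at most $2\eta$. By Cauchy--Schwarz, $(P_k(B)-\Qh(B))^2\leq2\eta\|\mu_k\|^2$ for every $B\in\mathcal C_k$. So \eqref{eq:signal} with $C=64C_1$ gives $S\geq32h/\gamma$. If $W<2h$, Chebyshev's inequality gives $\Pr(T_1<S/2)\leq12W/S\leq\gamma$. If $W\geq2h$, it gives $\Pr(T_2<W^2/4)\leq6v/W\leq\gamma$. Either way the test rejects with probability at least $1-\gamma$.
\end{proof}

\begin{lemma}\label{lem:anchor}
Let each tested group supply $d+1$ observations, and let the reference have size at least $K/15$. Let $\B$ be a fixed family of at most $N$ sets, with degree at most $N\eta$ and with $Q(B)\leq\eta$ on $\B$ under the null. Suppose $2\sqrt\eta\leq w\leq1$, $\kappa\leq K$, and
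\begin{equation}\label{eq:anchor}
\Theta:=\frac{\kappa^2}{K}\min\Big\{w^{d+2},\ \frac{(w^2/\eta)^d}{N}\Big\}\geq C\gamma^{-4}.
\end{equation}
There is a test of level $\gamma$ with the following property. Given the reference, it rejects with probability at least $1-\gamma$ whenever $\Qh(B)\leq\eta$ on $\B$ and at least $\kappa$ groups satisfy $\max_{B\in\B}P_k(B)\geq w$.
\end{lemma}
\begin{proof}
For a tuple $x=(x_1,\ldots,x_j)$, let $N_x$ count the sets of $\B$ that contain all its entries. Call $x$ \emph{light} if $N_x\leq t_j:=N\eta(4\eta/w)^{j-1}$. Every tuple of length one is light, by the degree bound. For light $x$, put
\[
Z_x=\{y:(x,y)\text{ is not light}\},
\]
and put $Z_x=\emptyset$ otherwise. If a measure $\mu$ satisfies $\mu(B)\leq\eta$ on $\B$, then for light $x$ Markov's inequality gives
\begin{equation}\label{eq:Z}
\mu(Z_x)\leq N_x\eta/t_{j+1}\leq w/4.
\end{equation}
For $x\sim Q^j$ we have $\E N_x\leq N\eta^j$, and hence $\E\,Q(Z_x)\leq(w/4)^j$.

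Run $d$ tests from Lemma~\ref{lem:kernel}, each at level $\gamma/(2d)$, with $r=1$ and the last two observations of each group. Reject if any of them does.
\begin{itemize}
\item In test $j\leq d-1$, the anchors $x$ are the first $j$ observations of group $k$, and $\mathcal C_k=\{Z_x\}$. The parameters $(\eta,t,D)$ of Lemma~\ref{lem:kernel} are $(w/4,\,1,\,(w/4)^{j-1})$.
\item In test $d$, the anchors $x$ are the first $d-1$ observations. If $x$ is light, then $\mathcal C_k=\{B\setminus Z_x: B\in\B,\ x\in B^{d-1}\}$. Otherwise $\mathcal C_k=\{\emptyset\}$. The parameters are $(\eta,\,t_d,\,N\eta^{d-1})$.
\end{itemize}
The level is at most $\gamma$. The required bounds on $\Qh$ follow from the hypothesis and \eqref{eq:Z}.

Fix a group $k$ and a set $B\in\B$ with $P_k(B)\geq w$. Say that its anchors \emph{succeed} in test $j\leq d-1$ if $P_k(Z_x)\geq w/2$. Say that they succeed in test $d$ if $x\in B^{d-1}$ is light and $P_k(Z_x)<w/2$. In either case some member of $\mathcal C_k$ has $P_k$-measure at least $w/2$ and $\Qh$-measure at most $w/4$.

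We claim that for some $j\leq d$, the probability of success in test $j$ is at least $(w/4)^{\min(j,d-1)}$. Suppose this fails for all $j\leq d-1$. Let $a_j$ be the $P_k^j$-measure of the light tuples in $B^j$, so that $a_1\geq w\geq2(w/4)$. If $a_j\geq2(w/4)^j$, then the light $x\in B^j$ with $P_k(Z_x)<w/2$ have measure at least $(w/4)^j$. Each of them extends to a light tuple in $B^{j+1}$ with probability at least $w/2$. Thus $a_{j+1}\geq2(w/4)^{j+1}$. At $j=d-1$, this induction shows that test $d$ has success probability at least $(w/4)^{d-1}$, which proves the claim.

At least $\kappa/d$ groups share the same $j$. Their expected number of successes is at least $c\kappa w^{\min(j,d-1)}\geq c\Theta$. With probability at least $1-\gamma/2$, at least half of this lower bound is attained. On that event we verify \eqref{eq:signal}.

If $j\leq d-1$, its left side is at least $c\kappa w^{j+1}$, and $v\leq\sqrt{Kw^{j-1}}+5/w$. The ratio is at least
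\[
c\min\Big\{\sqrt{\kappa^2w^{j+3}/K},\ \kappa w^{j+2}\Big\}\geq c\sqrt\Theta.
\]
If $j=d$, its left side is at least $c\kappa w^{d+1}/\eta$, and $v\leq\sqrt{KN\eta^{d-1}}+2N(4\eta/w)^{d-1}$. The ratio is at least
\[
c\min\Big\{\sqrt{\frac{\kappa^2(w^2/\eta)^{d+1}}{KN}},\ \frac{\kappa(w^2/\eta)^d}{N}\Big\}\geq c\sqrt\Theta.
\]
By \eqref{eq:anchor} and Lemma~\ref{lem:kernel}, test $j$ then rejects with probability at least $1-\gamma/(2d)$.
\end{proof}

\subsection{Decomposition of the Class}

Ordinary chaining controls the size and measure of the pieces, but not their degree. The next lemma controls all three. Let $\mathcal G=\{A\triangle A':A,A'\in\F\}$ and $I=\lceil\log_2(4n)\rceil$.

\begin{lemma}\label{lem:chain}
Let $\F$ have growth exponent $d$, and let $\Qt$ be the empirical distribution of at most $n$ points. Let $\F_0\subset\F$ contain one set for each trace on these points. There are families $\B_0,\ldots,\B_I$ such that:
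\begin{enumerate}
\item $\B_i$ has at most $CL2^{id}$ members and degree at most $CL2^{i(d-1)}$;
\item for $i\geq1$, each member of $\B_i$ lies in some $G\in\mathcal G$ with $\Qt(G)\leq2^{2-i}$;
\item for $A\in\F_0$, $1_A$ is a signed sum of indicators, at most $CL$ of them from each $\B_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
The VC dimension $d_0$ of $\F$ is bounded, because $2^{d_0}\leq C_0d_0^d$ when $d_0\geq1$. By (F3), $\F_0$ generates at most $n^C$ atoms. We remove them in rounds.

In one round, let $\nu$ be uniform on a set containing one point from each remaining atom, and put $\mu=(\Qt+\nu)/2$. Let $\mathcal N_i\subset\F_0$ be maximal with pairwise $\mu$-distances above $2^{-i}$. Then $|\mathcal N_0|=1$, $\mathcal N_I=\F_0$, and $|\mathcal N_i|\leq C2^{id}$ by (F2). Give each $A\in\mathcal N_i$, $i\geq1$, a parent $A'\in\mathcal N_{i-1}$ with $\mu(A\triangle A')\leq2^{1-i}$. Let $\mathcal D_i$ consist of the sets $A\setminus A'$ and $A'\setminus A$, and let $\mathcal D_0=\mathcal N_0$. Following parents writes each $1_A$, $A\in\F_0$, as a signed sum of at most two indicators from each $\mathcal D_i$.

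The number of members of $\mathcal D_i$ containing a point has $\nu$-mean at most $C2^{i(d-1)}$. By Markov's inequality, on at least half of the remaining atoms this number is at most $2(I+1)C2^{i(d-1)}$ for every $i$. Let $Y$ be the union of these atoms. Add $B\cap Y$ to $\B_i$ for every $B\in\mathcal D_i$, and remove the atoms of $Y$.

The process ends within $CL$ rounds, and the sets $Y$ partition the space. Degrees do not accumulate across rounds, because these sets are disjoint. All three claims follow.
\end{proof}

\subsection{Upper Bound for General Classes}

\thmUpper*
\begin{proof}
Put $\epsilon_0=m^{-1/2}K^{-1/(2d)}\geq n^{-1/2}$ and $\Lambda=L^{C_2}$, where $C_2$ is chosen last. We construct a test with power at least $1-\alpha$ whenever $\tau_\F\geq CL^3\Lambda\epsilon_0$.

\emph{Step 1: The reference.} Divide the groups into three folds of size at least $\lfloor K/3\rfloor$. Use each fold once as the reference, at level $\alpha/3$, and let $\mathcal T$ be the set of remaining groups. We have $\tau_\F\leq K^{-2}\sum_{k,l}\|P_k-P_l\|_\F$, and every pair $(k,l)$ lies in one of the three sets $\mathcal T$. By the triangle inequality, one of these sets satisfies
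\begin{equation}\label{eq:fold}
\sum_{k\in\mathcal T}\|P_k-P\|_\F\geq K\tau_\F/6\quad\text{for every distribution }P.
\end{equation}
We analyze the power of that run. From its reference fold take two disjoint samples $R_1,R_2$, each of size $n_0=\lfloor m\lfloor K/3\rfloor/2\rfloor\geq n/15$. Let $\Qt$ and $\Qh$ be their empirical distributions.

Apply Lemma~\ref{lem:chain} to $\Qt$. For $A\in\F$, let $A^\circ\in\F_0$ have the same trace on $R_1$, and put $\mathcal R=\{A\triangle A^\circ:A\in\F\}$. Set $\eta_i=C_3L2^{-i}$ and $N_i=C_3L2^{id}$ for a large constant $C_3$. Then $\B_i$ has size at most $N_i$ and degree at most $N_i\eta_i$, and $N_i\eta_i^d\leq L^C$.

Under the null, apply (F1) to $\mathcal G$ on both $R_1$ and $R_2$. With probability at least $1-2n^{-3}$, both $\mu=Q$ and $\mu=\Qh$ satisfy
\begin{equation}\label{eq:good}
\mu(B)\leq\eta_i\ \text{ for all } i \text{ and } B\in\B_i,\qquad \mu(G)\leq C_3L/n\ \text{ for all }G\in\mathcal R.
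\end{equation}
Reject if $\Qh$ violates \eqref{eq:good}. From now on, levels are computed given an $R_1$ for which $Q$ satisfies \eqref{eq:good}. Power is computed given $R_1$ and $R_2$ for which $\Qh$ satisfies it.

\emph{Step 2: Locating the signal.} Define $\Delta_{k,i}=\max_{B\in\B_i}|P_k(B)-\Qh(B)|$ and $\Delta_{k,*}=\sup_{G\in\mathcal R}P_k(G)$. Then
\[
\|P_k-\Qh\|_\F\leq CL\sum_{i=0}^I\Delta_{k,i}+\Delta_{k,*}+C_3L/n.
\]
By \eqref{eq:fold}, some $i\in\{0,\ldots,I,*\}$ has $\sum_k\Delta_{k,i}\geq cK\tau_\F/L^2$. This sum is at most $\sum_\kappa\kappa\Delta_{(\kappa)}$, where $\kappa$ runs over the powers of two and $\Delta_{(\kappa)}$ is the $\kappa$th largest term. So for some power of two $\kappa\leq K$, at least $\kappa$ groups satisfy
\begin{equation}\label{eq:local}
\Delta_{k,i}>\delta:=K\Lambda\epsilon_0/\kappa.
\end{equation}
The definition of $\delta$ gives
\begin{equation}\label{eq:master}
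\frac{\kappa^2}{K}(m\delta^2)^d=\Big(\frac K\kappa\Big)^{2d-2}\Lambda^{2d}\geq\Lambda^{2d}.
\end{equation}
There are at most $CL^2$ pairs $(i,\kappa)$. Put $\gamma=L^{-3}$. It suffices to give, for each pair, a test of level $\gamma$ that has power $1-\gamma$ when $\kappa$ groups satisfy \eqref{eq:local}. We reject if any of these tests does.

Let $\hat P_k$ be the empirical distribution of group $k$. When $m\delta<L^2$, we take $d+1$ disjoint blocks of size $\ell=\lfloor m/(d+1)\rfloor$ from each group. A set of probability at least $\delta$ meets a block with probability at least
\begin{equation}\label{eq:w}
\tfrac12\min(1,\ell\delta)\geq w:=\frac{m\delta}{(4d+4)L^2}.
\end{equation}
Here $w\leq1$, and \eqref{eq:master} gives
\begin{equation}\label{eq:master2}
\kappa^2w^{2d}/K\geq L^{-C}\Lambda^{2d}m^d.
\end{equation}

\emph{Step 3: The scales $i\leq I$.} Drop the index $i$ and put $\lambda=m\delta^2/\eta$. By \eqref{eq:master},
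\begin{equation}\label{eq:master3}
\kappa^2\lambda^d/(KN)\geq L^{-C}\Lambda^{2d}.
\end{equation}

(a) Suppose $\lambda\leq L^5$. Use Lemma~\ref{lem:kernel} with $\mathcal C_k=\B$, $r=\lfloor m/2\rfloor$, $D=N$ and $t=N\eta$. The left side of \eqref{eq:signal} is at least $\kappa\lambda/3$, and $v\leq\sqrt{KN}+2N$. Since $\kappa\leq K$ and $\lambda\leq L^5$, \eqref{eq:master3} bounds both $(\kappa\lambda)^2/(KN)$ and $\kappa\lambda/N$ below by $L^{-C}\Lambda^{2d}$. Thus \eqref{eq:signal} holds for large $C_2$.

(b) Suppose $\lambda>L^5$ and $m\delta\geq L^2$. Reject if $|\hat P_k(B)^{1/2}-\Qh(B)^{1/2}|>L^{3/4}/\sqrt m$ for some $k$ and some $B\in\B$. By (F1) for the finite class $\B$, the level is at most $(K+1)n^{-3}\leq\gamma$. A set $B$ that witnesses \eqref{eq:local} satisfies
\[
\big|P_k(B)^{1/2}-\Qh(B)^{1/2}\big|\geq\frac{\delta}{2\sqrt{\eta+\delta}}\geq\frac{L}{3\sqrt m},
\]
so (F1) also gives the power.

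(c) Suppose $\lambda>L^5$ and $m\delta<L^2$. Then $\eta<\delta$, so a witness of \eqref{eq:local} has $P_k(B)>\delta$. Treat blocks as observations, and replace each $B$ by the set of blocks that meet it. Cut $R_2$ into $\lfloor n_0/\ell\rfloor\geq n_0/(2\ell)\geq K/15$ blocks as well. The new sets have null measure at most $\ell\eta$ and empirical measure at most $2\ell\eta$, and their degree is at most $\ell N\eta$.

We apply Lemma~\ref{lem:anchor} with $m\eta$ in place of $\eta$ and with $w$ from \eqref{eq:w}. Indeed $w^2/(m\eta)=\lambda/\{(4d+4)^2L^4\}\geq4$. Since $w^{d+2}\geq w^{2d}$, inequalities \eqref{eq:master2} and \eqref{eq:master3} give $\Theta\geq L^{-C}\Lambda^{2d}$. So \eqref{eq:anchor} holds for large $C_2$.

\emph{Step 4: The remainder $i=*$.} If $m\delta\geq L^2$, reject when $\hat P_k(G)>L^{3/2}/m$ for some $k$ and some $G\in\mathcal R$. The level and the power follow from (F1), \eqref{eq:good} and \eqref{eq:local}.

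Suppose $m\delta<L^2$. Let $J$ count the tested groups that have $d+1$ observations in a common member of $\mathcal R$. To bound its null mean, draw $n$ auxiliary points from $Q$. The trace of $A\triangle A^\circ$ on them is determined by the trace of $A$ on these points together with $R_1$. So $\mathcal R$ has at most $Cn^d$ traces on them. By (F1) and \eqref{eq:good}, with probability at least $1-n^{-3}$ every such trace has at most $CL$ points.

By symmetry, $d+1$ independent draws from $Q$ therefore lie in a common member of $\mathcal R$ with probability at most
\[
n^{-3}+Cn^dL^{d+1}\Big/\binom n{d+1}\leq CL^{d+1}/n.
\]
Hence $\E J\leq Km^{d+1}\cdot CL^{d+1}/n=C_4L^{d+1}m^d$ under the null. Rejecting when $J\geq C_4L^{d+1}m^d/\gamma$ gives level $\gamma$.

Under \eqref{eq:local}, each of $\kappa$ groups is counted, independently, with probability at least $w^{d+1}$. By \eqref{eq:master2}, $\kappa w^{d+1}\geq\kappa^2w^{2d}/K\geq L^{-C}\Lambda^{2d}m^d$. For large $C_2$, the power is at least $1-\gamma$. This covers every pair $(i,\kappa)$.
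\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vc}]
Given Theorems~\ref{thm:lower} and~\ref{thm:upper}, only infinite VC dimension remains. Take a shattered set of $Kq$ points and partition it uniformly at random into $K$ equal parts. Let $P_k$ be uniform on the $k$th part, so that $\tau_\F=1-1/K$. Conditionally on the $n$ observations being distinct, the data have the same law as under the uniform null. This event has probability tending to one under both laws as $q\to\infty$. Hence $\epsilon^*_\F(K,m)=1-1/K$ for all $K$ and $m$.
\end{proof}

\subsection{Halfspaces}

\thmHalf*
\begin{proof}
\emph{Lower bound.} Let $g$ be the $d$th derivative of a smooth function supported in $[-1,1]$, chosen so that $|g|\leq1$ and $\int_{-1}^0g\neq0$. Its Fourier transform satisfies $|\hat g(\omega)|^2\leq C|\omega|^{d-1}$. Let $Q$ be uniform on $[0,1]^d$, and write $x=(x',x_d)$. For $b\leq1/4$ and $h\leq1$, put
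\[
g_{a,t}(x)=g\big((x_d-a\cdot x'-t)/b\big),\qquad f=\pm h\,g_{a,t}.
\]
The sign, $a\in[0,1/(8d)]^{d-1}$ and $t\in[3/8,1/2]$ are independent and uniform. For each $x'\in[0,1]^{d-1}$, the support in $x_d$ lies inside $[0,1]$. Integrating in $x_d$ gives $Qf=0$ and $Q(f^2)\leq2h^2b$. On the halfspace $A=\{x_d\leq a\cdot x'+t\}$, it gives $|Q(f1_A)|=chb$.

Let $\varphi$ be bounded and supported in $[0,1]^d$. Apply Plancherel's identity in $t$, and substitute $\xi=-\omega a$:
\[
\int_{\R^{d-1}}\!\int_\R Q(\varphi g_{a,t})^2\,dt\,da
=\frac1{2\pi}\iint\frac{b^2|\hat g(b\omega)|^2}{|\omega|^{d-1}}\,|\hat\varphi(\xi,\omega)|^2\,d\xi\,d\omega
\leq Cb^{d+1}Q(\varphi^2).
\]
Taking $\varphi=f'$ on the cube yields $\E\rho^2\leq Ch^4b^{d+2}$.

If $K\geq m^d$, take $h=1$ and $b=c_1(Km^2)^{-1/(d+2)}$. Otherwise take $h^2=K^{1/d}/m$ and $b=c_1K^{-1/d}$. In both cases $mh^2b\leq c_1$, $Km^2h^4b^{d+2}=c_1^{d+2}$ and $hb=c_1\epsilon_1$. Lemma~\ref{lem:lower} applies for small $c_1$.

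\emph{Upper bound.} If $K<m^d$, then either $m\geq d+1$ and Theorem~\ref{thm:upper} applies, or $n$ is bounded. So let $K\geq m^d$, which implies $n^{-1/2}\leq\epsilon_1\leq1/m$. Form the folds and the samples $R_1,R_2$ as in Step 1 above.

Write halfspaces as $\{x:a\cdot x\leq t\}$, with $(a,t)$ on the boundary of $[-1,1]^{d+1}$. On each facet of this cube, a point $x$ of $R_1$ defines the affine function $a\cdot x-t$. Apply (F4), with $\epsilon=\epsilon_1$, to the zero sets of those functions that are not constant. Intersecting with the facets gives $C\epsilon_1^{-d}$ relatively open polytopes of parameters. Each has boundedly many vertices, and their union is dense.

For each polytope, let $A^-$ be the intersection and $A^+$ the union of its halfspaces. If $x\in A^+\setminus A^-$, then its affine function is not constant and vanishes somewhere in the polytope. Hence $\Qt(A^+\setminus A^-)\leq\epsilon_1$. Membership in $A^\pm$ is determined by the signs of $a\cdot x-t$ at the vertices. So these sets are Boolean combinations of boundedly many halfspaces, and (F1) applies to them and to their differences. Every closed halfspace is a pointwise limit of halfspaces with parameters in any given dense set. Writing $\F_0$ for the family of all $A^\pm$, we obtain
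\begin{equation}\label{eq:bracket}
\|P_k-\Qh\|_\F\leq\max_{A\in\F_0}|P_k(A)-\Qh(A)|+\max\Qh(A^+\setminus A^-).
\end{equation}

Now let $I$ be the first integer with $2^{-I}<4\epsilon_1$. Put $\mathcal N_I=\F_0$. For $i<I$, let $\mathcal N_i\subset\F_0$ be maximal with pairwise $\Qt$-distances above $2^{-i}$. Each member of $\F_0$ is within $\epsilon_1$ of a halfspace, so $|\mathcal N_i|\leq C2^{id}$ by (F2). Form the difference families $\mathcal D_i$ as in Lemma~\ref{lem:chain}. Under the null, (F1) shows that with probability at least $1-2n^{-3}$, both $Q$ and $\Qh$ are at most $\eta_i=C2^{-i}$ on $\mathcal D_i$, and at most $C\epsilon_1$ on each $A^+\setminus A^-$. Reject if $\Qh$ violates these bounds.

For each $i$, apply Lemma~\ref{lem:kernel} with $\mathcal C_k=\mathcal D_i$, $t=D=|\mathcal D_i|$, $r=\lfloor m/2\rfloor$ and level $\gamma_i=c(1+I-i)^{-2}$. For small $c$, the total level of the run is at most $\alpha/3$. Using $2^I\leq1/\epsilon_1$, $\epsilon_1\leq1/m$ and $\epsilon_1^{-(d+2)}=Km^2$, the quantity $v_i$ of that lemma satisfies
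\[
\eta_iv_i\leq C\big(\sqrt K\,2^{i(d-2)/2}+2^{i(d-1)}+2^{id}/m\big)\leq C\,2^{-(I-i)(d-2)/2}Km\epsilon_1^2.
\]
If \eqref{eq:signal} fails at scale $i$, then by Cauchy--Schwarz
\[
\frac1K\sum_{k\in\mathcal T}\max_{B\in\mathcal D_i}|P_k(B)-\Qh(B)|\leq C\gamma_i^{-1}2^{-(I-i)(d-2)/4}\epsilon_1.
\]
If it fails at every scale, then \eqref{eq:fold} and \eqref{eq:bracket} give
\[
\tau_\F\leq C\epsilon_1\sum_{j=0}^I(1+j)^22^{-j(d-2)/4}.
\]
The sum is bounded for $d\geq3$, and is at most $CL^3$ for $d=2$. For any larger $\tau_\F$, some scale satisfies \eqref{eq:signal}, and the test rejects with probability at least $1-\alpha$.
\end{proof}

\end{document}
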